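# Government debt reduction with anticipated fiscal policy: gradual consolidation and infinitely many thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the debt reduction model of Ceci and Semerari when GDP also falls with the discounted sum of expected future surpluses and the government cannot commit. The fiscal multiplier is below one, and the bounds on fiscal policy allow the debt ratio to be moved in both directions. Under a finiteness condition on the cost, Markov equilibria exist, and for weak anticipation there is an explicit threshold equilibrium. Under an explicit inequality on the strength of anticipation, and for small volatility, every equilibrium has infinitely many thresholds. They accumulate at the lower end of an interval on which the government follows a smooth rule, although its cost is linear in the control. As volatility vanishes, this rule, the lowest threshold and the debt ratio at which the rule settles have explicit limits, which are the same for all equilibria.

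## 1. Introduction

Many fiscal frameworks are built around a reference value for the debt-to-GDP ratio, and stochastic control has supported this practice. Optimal debt ceilings are derived in [6, 7]. They persist under inflation risk [14], regime changes [15] and partial information [8], and they continue to be used in applications [21]. Brachetta and Ceci [4] let fiscal policy act on GDP growth. Ceci and Semerari [9] add a linear cost of surpluses and, for a multiplier below one, obtain an explicit threshold rule: the maximal deficit below a level $b$, and the maximal surplus above it.

In these models GDP reacts at most to measures already taken. In macroeconomics, demand also reacts to measures that are expected [3]. Bertola and Drazen [2] and Sutherland [19] study how consumption anticipates a stabilization, but they take the trigger points as given. We ask whether a government would choose a threshold rule once the private sector anticipates it. Anticipation makes optimal plans time-inconsistent [18], so we use Markov equilibria, as is done for debt management with rational lenders in [5].

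Let $\alpha<1$ be the multiplier and $m$ the exponent of the cost of debt. Let $\kappa$ be the strength of anticipation and $1/\beta$ its horizon. Let $U_2$ be the maximal surplus and $\bar u$ the debt-stabilizing surplus. The key inequality is
$$
\frac{\kappa(1-\alpha)}{(1-\alpha+\kappa)^2}>\frac{m(1-\alpha)(U_2-\bar u)}{\beta}.\tag{1.1}
$$
Under Assumption 2.3 below we prove the following.

- If $\kappa\le1-\alpha$ and (1.1) fails, there is an explicit threshold equilibrium (Proposition 3.3).
- If (1.1) holds and volatility is small, every equilibrium switches infinitely often between the two extreme policies. It also has an interval of gradual consolidation. In the limit of zero volatility, the single threshold is replaced by three explicit levels, and the gradual rule is known in closed form (Theorem 3.8).

Several related ideas should be credited. In [11, 12], a borrower with linear payoffs and no commitment follows a smooth policy determined by indifference, and indifference also determines our gradual rule. Here, however, we prove that such a region occurs in every equilibrium. Infinite switching in time is Fuller's phenomenon [20], whereas our switches accumulate in the state of a nondegenerate diffusion. Their local model, $z'''=\operatorname{sgn}z$, also describes oscillating interfaces of thin films [13]. Some equilibria of the experimentation game in [16] switch infinitely often, but others do not. Finally, deterministic time-inconsistent models can have a continuum of steady states [17], so it is not obvious that all equilibria should share one limit.

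Section 2 presents the model. Section 3 contains the Hamilton–Jacobi–Bellman analysis and the main theorem. Section 4 evaluates the formulas and Section 5 concludes. Four lemmas are proved in the Appendix.

## 2. Model Framework and Problem Formulation

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. An admissible policy is a predictable process $u$ with values in $[-U_1,U_2]$, representing the surplus-to-debt ratio. Fix $0<\alpha<1$ and put $\theta=1-\alpha$. The *structural* debt ratio follows the dynamics of [9]:
$$
d\hat X_t=\hat X_t\big[(r-g_0-\theta u_t)\,dt+\sigma\,dW_t\big],\qquad\sigma>0 .
$$
Expected surpluses depress current GDP, so the *observed* ratio is
$$
X_t=\hat X_t\exp\Big(\kappa\,\mathbb E\Big[\int_0^\infty e^{-\beta s}u_{t+s}\,ds\,\Big|\,\mathcal F_t\Big]\Big),\qquad\kappa,\beta>0 .
$$

**Remark 2.1.** This is a reduced form. An expected permanent rise of $u$ by one percentage point lowers GDP by about $\kappa/\beta$ percent. Setting $\kappa=0$ gives the model of [9].

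A *rule* is a Borel function $u:(0,\infty)\to[-U_1,U_2]$, and rules that agree almost everywhere are identified. Under a rule, the state equation has a unique strong solution [22]. We set
$$
\pi^u(\hat x)=\kappa\,\mathbb E_{\hat x}\int_0^\infty e^{-\beta t}u(\hat X_t)\,dt .
$$

**Definition 2.2.** Let $C,m,k,\lambda>0$. A rule $u$ is a *(Markov) equilibrium* if, from every initial state, following it minimizes
$$
\mathbb E\int_0^\infty e^{-\lambda t}\Big[C\big(\hat X_te^{\pi^u(\hat X_t)}\big)^m+k\tilde u_t\Big]dt\tag{2.1}
$$
over all admissible policies $\tilde u$.

We use the notation
$$
\bar u=\frac{r-g_0-\sigma^2/2}{\theta},\qquad \mu_1=m\theta(\bar u+U_1),\qquad \mu_2=m\theta(U_2-\bar u),
$$
$$
\varepsilon=\frac{m^2\sigma^2}{2},\qquad\eta=\frac\kappa\theta,\qquad\delta_j=\frac{\mu_j}{\beta},\qquad v_c=\frac1{1+\eta},\qquad\bar b=\Big(\frac{\lambda k}{Cm\theta}\Big)^{1/m}.
$$

**Assumption 2.3.** We have $-U_1<\bar u<U_2$ and $\lambda+\mu_2>\varepsilon$.

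This assumption is in force throughout. Its second part says that the cost can be made finite, and it holds for every $\lambda>0$ when $\sigma$ is small. When $\sigma\to0$, we keep $\bar u$ and the remaining parameters fixed. Condition (1.1) reads $v_c(1-v_c)>\delta_2$.

We change variables to
$$
F=m\log(\hat X/\bar b)+m\kappa\bar u/\beta,\qquad\mu=m\theta(\bar u-u),\qquad p=m\pi^u-m\kappa\bar u/\beta .
$$
Then $dF=\mu\,dt+\sqrt{2\varepsilon}\,dW$ with $\mu\in[-\mu_2,\mu_1]$. From now on, $x$ denotes a value of $F$, and $\mu$ and $p$ are functions of $x$. We have
$$
p(x)=-\eta\,\mathbb E_x\int_0^\infty e^{-\beta t}\mu(F_t)\,dt,\qquad v(x):=e^{x+p(x)}=(X/\bar b)^m .
$$
For any admissible drift $\tilde\mu$, integration by parts gives $\mathbb E\int e^{-\lambda t}\tilde\mu_t\,dt=\lambda\mathbb E\int e^{-\lambda t}F_t\,dt-x$. Minimizing (2.1) is therefore equivalent to
$$
V(x)=\inf_{\tilde\mu}\mathbb E_x\int_0^\infty e^{-\lambda t}H(F_t)\,dt,\qquad H(x)=v(x)-x .\tag{2.2}
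$$

Put
$$
s=p',\qquad\omega=\eta-s,\qquad S=H'=v(1+s)-1,\qquad p_-=-\eta\delta_1,\qquad p_+=\eta\delta_2 .
$$
Let $\gamma_j>0$ solve $\varepsilon\gamma_j^2+\mu_j\gamma_j=\beta$, and let $\Gamma_j=\gamma_j+\mu_j/\varepsilon$. Note that $\gamma_j\uparrow1/\delta_j$ as $\varepsilon\downarrow0$. Finally, define
$$
A_1=\gamma_1(p-p_-)-s,\qquad A_2=\gamma_2(p_+-p)-s,
$$
$$
Q_1=(1+s)^2+\gamma_1s+\Gamma_1A_1,\qquad Q_2=(1+s)^2-\gamma_2s-\Gamma_2A_2 .
$$

**Proposition 2.4.** *For every rule, $p_-\le p\le p_+$, the function $s$ is bounded and Lipschitz, and almost everywhere*
$$
\varepsilon s'=\mu\omega+\beta p,\qquad S'=v\big[(1+s)^2+s'\big],\tag{2.3}
$$
$$
A_1'=-\Gamma_1A_1+\frac{(\mu_1-\mu)\omega}{\varepsilon},\qquad A_2'=\Gamma_2A_2-\frac{(\mu+\mu_2)\omega}{\varepsilon}.\tag{2.4}
$$
*Moreover, $\omega,A_1,A_2\ge0$. On an interval where $\mu=\mu_1$ we have $S'=vQ_1$, and on one where $\mu=-\mu_2$ we have $S'=vQ_2$. The function $Q_1$ is everywhere positive.*

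*Proof.* The bounds on $p$ are immediate. By the Feynman–Kac formula, $p$ is the unique bounded solution of $\varepsilon p''+\mu p'-\beta p=\eta\mu$, and $p'$ and $p''$ are bounded. Differentiation gives (2.3), (2.4) and the formulas for $S'$.

The function $\eta x-p(x)=\eta\,\mathbb E_x\int_0^\infty\beta e^{-\beta t}F_t\,dt$ is nondecreasing, because solutions started from ordered points remain ordered. Hence $\omega\ge0$.

If $A_2$ were negative at some point, (2.4) would make it unbounded to the right. Likewise, a negative value of $A_1$ would make $A_1$ unbounded to the left.

Clearly $Q_1>0$ when $s\ge0$. When $s<0$, it follows from $A_1\ge-s$ and $\Gamma_1>\gamma_1$. ∎

## 3. The Hamilton–Jacobi–Bellman equation

With $\phi(z)=\max\{\mu_2z,-\mu_1z\}$, the HJB equation of (2.2) is
$$
\varepsilon V''-\phi(V')-\lambda V+H=0.\tag{3.1}
$$

**Proposition 3.1.** *For every rule, $V$ is the unique $C^2$ solution of (3.1) that is bounded below and is $O(1+|x|+e^x)$. It satisfies*
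$$
\frac{e^{x+p_-}}{\lambda+\mu_2}-\frac x\lambda-\frac{\mu_1}{\lambda^2}\le V(x)\le\frac{e^{x+p_+}}{\lambda+\mu_2-\varepsilon}-\frac x\lambda+\frac{\mu_2}{\lambda^2}.\tag{3.2}
$$
*A feedback drift $\tilde\mu$ is optimal if and only if $\tilde\mu V'=-\phi(V')$ almost everywhere.*

*Proof.* The constant $\inf H/\lambda$ is a subsolution of (3.1), and the right side of (3.2) is a larger supersolution. Since $\phi$ is Lipschitz, there is a classical solution between them.

Let $\tilde V$ be any solution in the stated class, so that $|\tilde V|\le K(1+|H|)$. For a control of finite cost, $e^{-\lambda T}\mathbb E|\tilde V(F_T)|\to0$ along some sequence $T\to\infty$. By Itô's formula, its cost equals
$$
\tilde V(x)+\mathbb E\int_0^\infty e^{-\lambda t}\big[\tilde\mu_t\tilde V'(F_t)+\phi(\tilde V'(F_t))\big]dt .
$$
The integrand is nonnegative. A feedback that makes it vanish has finite cost, by Itô's formula and the lower bound on $\tilde V$. Thus $\tilde V=V$. The optimality criterion follows because $F_t$ has a positive density. The lower bound in (3.2) follows from $\mathbb Ee^{F_t}\ge e^{x-\mu_2t}$ and $\mathbb EF_t\le x+\mu_1t$. ∎

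**Proposition 3.2.** *An equilibrium exists.*

*Proof.* The Kakutani–Fan–Glicksberg theorem [1] gives a fixed point for any correspondence with closed graph and nonempty convex values on a nonempty compact convex subset of a locally convex Hausdorff space. Apply it to the feedback drifts, with the weak-\* topology of $L^\infty$, and to the correspondence $\mu\mapsto\{\tilde\mu:\tilde\mu V'=-\phi(V')\}$.

Only closedness needs proof. Let $\mu^n\to\mu$ weakly-\*. The functions $p^n$ are bounded in $W^{2,\infty}$, and the $V^n$ are locally bounded in $C^2$. Their subsequential limits solve the equations associated with $\mu$. By uniqueness, $p^n\to p$ and $V^n\to V$ in $C^1_{\rm loc}$. The relation $\tilde\mu^n(V^n)'=-\phi((V^n)')$ therefore passes to weak-\* limits. ∎

### Weak anticipation

Consider the threshold rule $\mu=\mu_1$ below $f$ and $\mu=-\mu_2$ above $f$. Then $p(f+t)=P(t)$, where
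$$
P(t)=\begin{cases}p_-+(\bar s/\gamma_1)e^{\gamma_1t},&t\le0,\\ p_+-(\bar s/\gamma_2)e^{-\gamma_2t},&t>0,\end{cases}\qquad\bar s=\frac{p_+-p_-}{1/\gamma_1+1/\gamma_2}<\eta .
$$
Let $n_j>0$ solve $\varepsilon n_j^2-\mu_jn_j=\lambda$. Assumption 2.3 gives $n_2>1$. Put $\chi(t)=e^{n_1t}$ for $t\le0$ and $\chi(t)=e^{-n_2t}$ for $t>0$.

**Proposition 3.3.** *Suppose that $v(1-v)\le\delta_2$ for all $v\in[v_c,1]$. If $\kappa\le\theta$, this means exactly that (1.1) fails. Then exactly one threshold rule is an equilibrium, and it is given by*
$$
e^f=\frac{1/n_1+1/n_2}{\int_{\mathbb R}\chi(t)e^{t+P(t)}(1+P'(t))\,dt}.\tag{3.3}
$$

*Proof.* Below $f$ we have $S'=vQ_1>0$. Above $f$ we have $A_2=0$ and $0<s<\eta$. The hypothesis gives $(1+s)^2\ge s/\delta_2>\gamma_2s$, so $S'>0$ there too.

Thus $H$ is strictly convex. Since $F$ is affine in the pair (initial state, control), $V$ is convex. By (3.2), $V'$ has a zero $f'$. This zero is unique, because $V'=0$ on an interval would make $H$ constant there. The best reply is therefore the threshold rule at $f'$.

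Differentiate (3.1) on each side of $f'$, multiply by $\chi(\cdot-f')$ and integrate. This gives
$$
\varepsilon V''(f')=\int_0^\infty\chi(t)S(f'+t)\,dt=-\int_{-\infty}^0\chi(t)S(f'+t)\,dt.\tag{3.4}
$$
Hence $f'$ is the unique root of $\int\chi(t)S(f'+t)\,dt=0$. It equals $f$ exactly when (3.3) holds. ∎

For $\kappa=0$, formula (3.3) gives $b^m=\bar b^m(1+1/n_1)(1-1/n_2)$. This is the threshold of [9], once $\mu(m-1)$ is corrected to $\mu m$ in the constant $\zeta$ of its Lemma 3.4.

### Strong anticipation

Fix an equilibrium and put
$$
z=V',\qquad R=\lambda V-H,\qquad\rho(x)=\text{const}\cdot\exp\Big(\frac1\varepsilon\int_0^x\mu\Big).
$$
The measure $\rho\,dx$ is invariant for $F$. Since $\mu z=-\phi(z)$, equation (3.1) gives
$$
\varepsilon z'=\phi(z)+R,\qquad R'=\lambda z-S,\qquad(\varepsilon\rho z')'=\rho(\lambda z-S).\tag{3.5}
$$
We call the components of $\{z>0\}$ *surplus bands* and those of $\{z<0\}$ *deficit bands*. On them $u=U_2$ and $u=-U_1$, respectively. The next four lemmas are proved in the Appendix.

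**Lemma 3.4.** *Let $z(x_1)=0$.*

*(a) If $z'(x_1)\ge0$ and $S<0$ on $(x_1,x_2)$, then $z,z'>0$ on $(x_1,x_2]$. The same holds with all signs reversed.*

*(b) If $z'(x_1)=0$ and $S$ has a constant strict sign on $(x_2,x_1)$, then $z$ has the opposite sign there.*

*(c) No deficit band starts at a point where $S\ge0$. Every deficit band has a finite upper end, at which $z'>0$.*

**Lemma 3.5.** *Let $0<M\le M'$. There are $\tau_0,K>0$ and $\vartheta\in(0,1)$, independent of $\varepsilon\le1$ and of the equilibrium, with the following property. Let $x_1<x_2$ be zeros of $z$, and suppose that on $[x_1,x_2]$*
$$
|S|\le\tau\le\tau_0,\qquad M\le-\varepsilon\operatorname{sgn}(z)S'\le M'\ \text{ wherever }z\ne0 .
$$

*(a) If $z'(x_1)=0$, then $z=0$ on $[x_1,x_2]$.*

*(b) Otherwise, adjacent bands of alternating type follow one another from $x_1$, and the $i$-th has length at most $K\varepsilon\tau\vartheta^i$. Either one of them ends at $x_2$, or there are infinitely many and $z$ vanishes from their limit point up to $x_2$.*

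By Proposition 2.4, this lemma applies, with suitable constants, near any point where $S=0$ and $Q_2<0$.

**Lemma 3.6.** *The following hold for small $\varepsilon$, uniformly over equilibria.*

*(a) On each compact interval, $|z|$, $|R|$, $\varepsilon|z'|$ and $\varepsilon\omega$ are bounded, $S$ is bounded above, and $z'$ is bounded above on $\{z\ge0\}$.*

*(b) Fix a compact interval and $c,t_0>0$. No surplus band starting at a point $x$ of the interval can satisfy $S(x+t)\le-ct$ at all of its points with $t\le t_0$.*

*(c) There is a fixed $x_\flat$ such that $z<0$ on $(-\infty,x_\flat]$. For each $x^\sharp$, some surplus band contains an interval of fixed length lying in a fixed compact subset of $(x^\sharp,\infty)$.*

**Lemma 3.7.** *Consider a sequence of equilibria with $\varepsilon\to0$. Suppose that a fixed nondegenerate compact interval $J_1$ lies in a deficit band, and that another such interval $J_2$, to its right, lies in a surplus band. Let $I$ be the interval between their midpoints, and normalize $\rho$ to a probability density on $I$. Then*
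$$
\int_I(p^2+R^2+S^2)\rho\,dx\to0 .
$$
*Every weak limit of $\rho\,dx$ is supported in the interior of $I$ and in $\{x:v_c\le e^x\le1\}$.*

We now define the three levels that replace the threshold. Assume (1.1) and put
$$
L(v)=v-\log v,\qquad G(v)=L(v)+\delta_2\Big(\frac1{v_c}-\frac1v\Big),\qquad v_+=\frac{1+\sqrt{1-4\delta_2}}2 .
$$
Since $G'(v)=(\delta_2-v(1-v))/v^2$, the function $G$ decreases strictly on $[v_c,v_+]$ and increases strictly afterwards. In particular, $L(v_+)<G(v_+)<L(v_c)$. The equations
$$
L(v_0)=G(v_+),\qquad L(v_-)-L(v_0)=\delta_1\Big(\frac1{v_c}-\frac1{v_-}\Big)\tag{3.6}
$$
therefore have unique solutions in $(0,1]$, and $v_c<v_-<v_0<v_+<1$.

**Theorem 3.8.** *Assume (1.1). There is $\sigma_0>0$ such that, for $0<\sigma<\sigma_0$, every equilibrium has a nondegenerate interval of states $[\xi,\xi']$ with the following properties.*

*(i) On this interval, $v=(X/\bar b)^m$ increases with the state and, for a constant $h$,*
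$$
u=\bar u+\frac{\beta v\,[h-L(v)]+\varepsilon/v}{m\theta\,(v/v_c-1)}.\tag{3.7}
$$

*(ii) There are thresholds $\xi_1<\xi_2<\cdots$, converging to $\xi$ at least geometrically, such that $u$ equals $U_2$ and $-U_1$ alternately on the intervals $(\xi_i,\xi_{i+1})$.*

*Moreover, as $\sigma\to0$, the following hold uniformly over equilibria.*

*(iii) We have $h\to L(v_0)$, $v(\xi')\to v_+$ and $\limsup v(\xi)\le v_0$. Thus the rule (3.7) converges, locally uniformly in $v\in(v_0,v_+)$, to*
$$
u^*(v)=\bar u+\frac\beta m\cdot\frac{v\,[\log(v/v_0)-(v-v_0)]}{(\theta+\kappa)v-\theta}.\tag{3.8}
$$
*This function increases strictly from $u^*(v_0)=\bar u$ to $u^*(v_+)=U_2$.*

*(iv) There is a lowest threshold $\zeta$, below which $u=-U_1$, and $v(\zeta)\to v_-$.*

*(v) For each fixed $x^\sharp>0$, the law of $v$ under the normalized restriction of $\rho\,dx$ to $(-\infty,x^\sharp]$ converges to the point mass at $v_0$.*

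*Proof.* Take any sequence of equilibria with $\varepsilon\to0$. It is enough to prove all the assertions along a subsequence. We extract subsequences freely and omit the index.

By Lemma 3.6(c), we can choose $J_1\subset(-\infty,x_\flat]$ and $J_2\subset(x^\sharp,\infty)$ as in Lemma 3.7. Let $\hat x$ be any point in the support of a weak limit of $\rho\,dx$, and put $\hat v=e^{\hat x}\in[v_c,1]$.

Every neighbourhood of $\hat x$ has mass bounded below, and $\rho$ changes by a bounded factor over a distance $\varepsilon$. Lemma 3.7 therefore gives points $x_\varepsilon\to\hat x$ such that
$$
p(x_\varepsilon),\ R(x_\varepsilon),\ S(x_\varepsilon)\to0,\qquad\frac1\varepsilon\int_{x_\varepsilon}^{x_\varepsilon+\varepsilon}S^2\to0.\tag{3.9}
$$

**Step 1: $\hat v>v_c$.** Suppose that $\hat v=v_c$. The inequality $A_2\ge0$ reads $p'\le\gamma_2(p_+-p)$. Integrating it from $x_\varepsilon$, we obtain, locally uniformly in $t>0$,
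$$
\limsup H(\hat x+t)\le\bar H(t):=\exp\big(\hat x+t+p_+(1-e^{-t/\delta_2})\big)-\hat x-t .
$$
Here $\bar H'(0)=0$, and $\bar H''(0)=v_c[(1+\eta)^2-\eta/\delta_2]<0$ by (1.1). Hence $\bar H<\bar H(0)$ on some interval $(0,t_0]$.

Start from $x_\varepsilon$, use the drift $\mu_1$ until time $t_0/\mu_1$, and use zero drift afterwards. Since $p$ is uniformly bounded, the reverse Fatou lemma gives
$$
\limsup\lambda V(x_\varepsilon)<\bar H(0)=\lim H(x_\varepsilon).
$$
This contradicts $R(x_\varepsilon)\to0$.

**Step 2: $z$ vanishes on an interval.** Consider the window $[x_\varepsilon,x_\varepsilon+\varepsilon]$. By (3.9), $\omega(x_\varepsilon)$ is bounded. By (2.3) and Gronwall's lemma, $\omega$ and $\varepsilon S'$ are bounded on the window. It follows from (3.9) that, uniformly there,
$$
S\to0,\qquad p\to0,\qquad\omega\to\hat\omega:=1/v_c-1/\hat v>0 .
$$
Consequently $\varepsilon S'=\hat v\hat\omega\mu+o(1)$ on the window.

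Any subinterval on which $z\neq0$ thus has length $o(\varepsilon)$. In particular, $z$ has zeros within $o(\varepsilon)$ of both ends of the window. Lemma 3.5 applies between these zeros, with fixed $M,M'$ and with $\tau\to0$. It shows that $z=0$ on the middle third of the window.

Let $[\xi,\xi']$ be the maximal interval containing this middle third on which $z=0$. It is bounded, by (3.2). On it, $H$ equals a constant $h$, so
$$
v'=1,\qquad1+s=1/v,\qquad p=h-L(v).\tag{3.10}
$$
Substituting (3.10) into (2.3) gives (3.7), which proves (i). Evaluating (3.10) in the window gives $h\to L(\hat v)$.

Since $\omega\ge0$ and $p\ge p_-$, we have $v_c\le v\le K$ on $[\xi,\xi']$. Thus $\xi$ and $\xi'$ stay bounded, and uniformly on $[\xi,\xi']$,
$$
0\le A_2=\frac{G(v)-L(\hat v)}{\delta_2}+o(1).\tag{3.11}
$$

**Step 3: the upper end determines $\hat v$.** Let $v(\xi')\to v_1\ge\hat v$. We claim that
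$$
A_2(\xi')\to0,\qquad v_1(1-v_1)\le\delta_2.\tag{3.12}
$$
If either assertion fails, then $Q_2(\xi')<0$ along a subsequence. By Lemma 3.5(a) and the maximality of $[\xi,\xi']$, there are no zeros of $z$ immediately to the right of $\xi'$. So a band starts at $\xi'$, and Lemma 3.4(c) shows that it is a surplus band. On this band,
$$
A_2'=\Gamma_2A_2,\qquad s'=-\gamma_2s-\Gamma_2A_2 .
$$

Suppose first that $A_2(\xi')\ge c>0$. Then $A_2\ge c$ on the band. For small $\varepsilon$, it follows that $S'=vQ_2<0$ wherever $-1\le s\le\eta$, that is, wherever $S\ge-1$. Hence $S<0$ throughout the band. By Lemma 3.4(a) the band is unbounded, and so is $A_2$. This is impossible.

Suppose next that $v_1(1-v_1)>\delta_2$. On the band,
$$
s(x)\le\tilde s(x):=s(\xi')e^{-\gamma_2(x-\xi')},\qquad v(x)\le\tilde v(x):=v(\xi')\exp\int_{\xi'}^x(1+\tilde s).
$$
Therefore $S\le\tilde S:=\tilde v(1+\tilde s)-1$. We have $\tilde S(\xi')=0$ and $\tilde S'=\tilde v[(1+\tilde s)^2-\gamma_2\tilde s]$. This derivative is at most $-c<0$ on a right neighbourhood of $\xi'$ of fixed length. That contradicts Lemma 3.6(b), and (3.12) is proved.

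By (3.11) and (3.12),
$$
G(v_1)=L(\hat v),\qquad G\ge L(\hat v)\ \text{ on }[\hat v,v_1].
$$
Step 1 gives $G(\hat v)>L(\hat v)$, so $v_1>\hat v$. Since $v(1-v)>\delta_2$ on $[v_c,v_+)$, (3.12) gives $v_1\ge v_+$. Since $G$ increases strictly beyond $v_+$, we must have $v_1=v_+$. Thus $L(\hat v)=G(v_+)$, which means that $\hat v=v_0$.

This proves the limits in (iii). Every support point equals $x_0:=\log v_0$, and the mass to the left of $I$ is exponentially small. Together with $\int_Ip^2\rho\to0$, this proves (v).

To finish (iii), put
$$
q(v)=\frac{L(v_0)-L(v)}{1/v_c-1/v},\qquad\text{so that}\qquad u^*=\bar u+\frac{\beta q}{m\theta}.
$$
The inequality $G\ge L(v_0)$ says that $q\le\delta_2$, with equality at $v_+$. The derivative $q'$ has the sign of $v(1-v)-q$, which is positive on $[v_0,v_+)$.

**Step 4: the lower end.** We have $v_c\le v(\xi)\le v_0+o(1)$. By (3.11) and the monotonicity of $G$, $A_2(\xi)$ stays bounded away from zero. Hence $Q_2(\xi)<0$ for small $\varepsilon$. Fix such an $\varepsilon$. Near $\xi$, the function $S$ decreases on surplus bands and increases on deficit bands.

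No band can end at $\xi$. Indeed, $S(\xi)=0$, so $S$ would have the same sign as $z$ just before $\xi$, contrary to Lemma 3.4(b).

Thus $z$ has zeros $\xi_1<\xi$ arbitrarily close to $\xi$. Apply Lemma 3.5 between such a zero and a point slightly above $\xi$. Case (a) contradicts the maximality of $[\xi,\xi']$. In case (b), the bands cannot pass $\xi$, so there are infinitely many. Their limit point is $\xi$, again by maximality. This proves (ii).

**Step 5: the lowest threshold.** Let $\zeta\in[x_\flat,\xi]$ be the smallest zero of $z$. By Lemma 3.4(c), a surplus band starts there.

No fixed interval to the left of $x_0$ can lie in a surplus band along a subsequence. Otherwise we could take it as $J_2$, and Steps 1–3 would place $x_0$ inside $I$.

We claim that $R\ge-o(1)$ uniformly on $[\zeta,\xi]$. Note that $R(\zeta)=\varepsilon z'(\zeta)>0$. If the claim fails, let $t_\varepsilon\to t$ be the first point of $[\zeta,\xi]$ at which $R=-c$, for some fixed $c>0$.

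Since $R'\ge-K$, we have $R<0$ on $[t_\varepsilon-c',t_\varepsilon]$ for a fixed $c'>0$. On this interval, $z'<0$ at every zero of $z$, so $z$ can only pass from positive to negative values. By the observation above, $[t_\varepsilon-c'/2,t_\varepsilon]$ lies in a deficit band. Its upper end $d_\varepsilon\le\xi$ satisfies $R(d_\varepsilon)\ge0$.

By (2.4) and Lemma 3.6(a), $A_1\to0$ uniformly on $[t_\varepsilon-c'/4,d_\varepsilon]$. There, $S$ converges uniformly to a continuous nondecreasing function $\hat S$, and $R$ converges uniformly to a function $\hat R$. Passing to the limit in (3.5) gives
$$
\hat R'=\lambda\hat R/\mu_1-\hat S .
$$
Thus $e^{-\lambda x/\mu_1}\hat R'$ is nonincreasing. The choice of $t_\varepsilon$ gives $\hat R'(t)\le0$, so $\hat R\le-c$ to the right of $t$. This contradicts $R(d_\varepsilon)\ge0$ and proves the claim.

By (3.5), $\int_\zeta^\xi\phi(z)=-\int_\zeta^\xi R$. The left side is nonnegative, so the claim shows that it tends to zero. Hence $\lambda V(\zeta)=h+o(1)$. Since $0\le R(\zeta)\le K\varepsilon$, we obtain
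$$
p(\zeta)+L(v(\zeta))=H(\zeta)\to L(v_0).\tag{3.13}
$$

On $(-\infty,\zeta]$, boundedness and (2.4) give $A_1=0$. So $0\le s\le\eta$ there, and $S$ is uniformly Lipschitz. The identity for the left half-line in (3.4) holds at $\zeta$. As $z'(\zeta)>0$ and $n_1\to\infty$, it yields $S(\zeta)\le o(1)$.

Suppose that $S(\zeta)\le-c<0$. Everywhere $S\le v[1+\gamma_1(p-p_-)]-1$, with equality at $\zeta$. Since $p'\le\eta$, we would have $S\le-c/2$ on a right neighbourhood of $\zeta$ of fixed length. Lemma 3.6(b) excludes this.

Therefore $S(\zeta)\to0$. Together with $A_1(\zeta)=0$, this gives
$$
1/v(\zeta)=1/v_c+p(\zeta)/\delta_1+o(1),\qquad v(\zeta)\le1+o(1).
$$
By (3.13), every limit of $v(\zeta)$ solves the second equation in (3.6). This proves (iv). ∎

**Remark 3.9.** The theorem does not assert uniqueness of equilibrium, and it gives no explicit value of $\sigma_0$. It does not determine the policy above $\xi'$. Neither the theorem nor Proposition 3.3 covers the range $\kappa>\theta$, $v_c(1-v_c)\le\delta_2<1/4$.

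## 4. Numerics

We evaluate the limiting formulas for the illustrative values $\alpha=0.5$, $m=2$, $\beta=0.5$ and $U_2-\bar u=\bar u+U_1=0.04$. Condition (1.1) then holds for approximately $0.048<\kappa<5.2$. At the lower end of this range, an expected permanent rise of $u$ by one percentage point lowers GDP by only about $0.1\%$.

The table gives the observed ratios $b_i=\bar b\,v_i^{1/m}$ in units of $\bar b$, which is the limiting threshold without anticipation.

| $\kappa$ | Lowest threshold $b_-$ | Steady ratio $b_0$ | Top of the gradual rule $b_+$ |
|---|---|---|---|
| 0.10 | 0.919 | 0.922 | 0.955 |
| 0.25 | 0.852 | 0.868 | 0.955 |
| 0.50 | 0.780 | 0.811 | 0.955 |
| 1.00 | 0.685 | 0.735 | 0.955 |

The results have the following economic interpretation.

1. Under a threshold rule, expected surpluses are most sensitive to debt at the threshold itself. When (1.1) holds and volatility is small, the marginal cost of debt therefore falls just above the threshold. The government then prefers to overshoot it. This is the deviation used in Step 1.

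2. Start at a fixed level between $b_0$ and $b_+$ in the gradual interval. By (3.10), as $\sigma\to0$ the path of $v$ converges in probability, uniformly on bounded time intervals, to the solution of $\dot v=-m\theta(u^*(v)-\bar u)$. Consolidation slows down as debt falls, and the ratio approaches $b_0$ without reaching it.

3. By (3.6), $b_0$ does not depend on $U_1$, and it decreases with $U_2$ as long as (1.1) holds. A greater capacity for surpluses lowers the steady debt ratio, even though the gradual rule does not use that capacity near the steady state.

## 5. Conclusions

The threshold rule of [9] survives weak anticipation. Under (1.1) and for small volatility, no rule that switches finitely often between the extreme policies is time-consistent. Every equilibrium instead contains infinitely many switches and an interval of gradual consolidation. The requirement that the gradual rule meet the maximal surplus tangentially selects one explicit limiting rule and one steady debt ratio. The classification of equilibria above the gradual interval remains open.

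## Appendix A. Proofs of Lemmas 3.4–3.7

**Proof of Lemma 3.4.** Integrating (3.5) twice gives
$$
z(x)=z'(x_1)\int_{x_1}^x\frac{\rho(x_1)}{\rho(t)}\,dt+\frac1\varepsilon\int_{x_1}^x\frac1{\rho(t)}\int_{x_1}^t\rho(y)\big(\lambda z(y)-S(y)\big)\,dy\,dt .
$$
This Volterra equation has a positive kernel on each side of $x_1$. Its Neumann series gives (a) and (b).

On a deficit band, $S$ is strictly increasing. A deficit band starting with $S\ge0$ would be unbounded above, by (a). But no deficit band is unbounded above, since $V(+\infty)=\infty$.

Finally, suppose that $z'=0$ at the upper end of a deficit band. By (b), $S>0$ there. By (a), a new deficit band starts at that point, which we have just excluded. ∎

**Proof of Lemma 3.5.** Use the variable $t=x/\varepsilon$, and put $Z=z/\varepsilon$ and $N=R/\varepsilon$. Then
$$
\dot Z=\phi(Z)+N,\qquad\dot N=\varepsilon\lambda Z-S,\qquad\ddot Z+\mu\dot Z-\varepsilon\lambda Z=-S.\tag{A.1}
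$$
A band $(a,d)$ has length $\ell\le2\tau/M$ and contains a zero of $\dot Z$. If $\tau_0$ is small, (A.1) gives on the band
$$
\sup|\dot Z|\le2\ell\sup|S|,\qquad\sup|Z|\le\ell\sup|\dot Z|.\tag{A.2}
$$
In particular, $|N|\le K\tau^2$ on bands.

Put $\mathcal E=-ZS-N^2/2$. For small $\tau_0$,
$$
\dot{\mathcal E}=-Z\dot S-\phi(Z)S-\varepsilon\lambda NZ\ge M|Z|/2 .
$$
At zeros of $Z$ we have $\mathcal E=-\dot Z^2/2$. Thus any two zeros $a<d$ satisfy
$$
\dot Z(a)^2-\dot Z(d)^2\ge M\int_a^d|Z|.\tag{A.3}
$$
This proves (a).

For a band $(a,d)$, let $\psi(t)=(t-a)^3(d-t)^3$. Multiply the last equation of (A.1) by $\dot\psi$ and integrate by parts. Since $\mu$ is constant on the band,
$$
\frac{M\ell^7}{140}\le\Big|\int_a^d\dot S\psi\Big|=\Big|\int_a^dZ\big(-\psi^{(3)}+\mu\ddot\psi+\varepsilon\lambda\dot\psi\big)\Big|\le K\ell^3\int_a^d|Z| .
$$
With (A.3), this yields
$$
\dot Z(a)^2-\dot Z(d)^2\ge c\ell^4.\tag{A.4}
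$$

Suppose that the band ends before $x_2/\varepsilon$. If $\dot Z(d)=0$, then (a) gives $S(d)=0$. In that case $S$ has the same sign as $Z$ on the band, contrary to Lemma 3.4(b). So $\dot Z(d)\ne0$, and a band of the opposite type follows.

At the start of a surplus band we have $S>0$. Otherwise $S$ would be negative on the band, and Lemma 3.4(a) would prevent the band from ending. Similarly, $S<0$ at the start of a deficit band.

Hence $S$ changes sign in every band that has a successor. On such a band $|S|\le M'\ell$, and (A.2) gives $|\dot Z(a)|\le2M'\ell^2$. By (A.4),
$$
\dot Z(d)^2\le(1-c')\dot Z(a)^2 .
$$
The slopes at successive zeros therefore decay geometrically, from an initial value of at most $K\tau^2$. Inequality (A.4) also gives $\ell\le K|\dot Z(a)|^{1/2}$, which is the asserted bound on the lengths.

If there are infinitely many bands, then $Z=\dot Z=0$ at their limit point, and (a) applies from there. ∎

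**Proof of Lemma 3.6.** (a) The bounds on $V$ and $R$ follow from (3.2). The upper bound on $S$ follows from $s\le\eta$.

Suppose that $z(x)>0$ and that $\phi(z(x))$ exceeds $\sup|R|$ on $[x,x+1]$. By (3.5), $z$ increases on that interval, so $z(x)\le V(x+1)-V(x)$. Negative values of $z$ are treated in the same way on $[x-1,x]$. This bounds $z$, and hence $\varepsilon z'$.

By (2.3), $|\varepsilon\omega'|\le K(1+\omega)$. Therefore
$$
\varepsilon\omega(x)\le K\int_x^{x+\varepsilon}(1+\omega)\le K'.
$$

Let $S\le K$ on $[x,x+1]$. If $z(x)\ge0$ and $z'(x)\ge(K+1)/\mu_2$, then $\varepsilon z''=\mu_2z'+\lambda z-S\ge1$ throughout that interval. This gives $z(x+1)\ge1/(2\varepsilon)$, which contradicts the bound on $z$ for small $\varepsilon$.

(b) By Lemma 3.4(a), the band contains $(x,x+t_0]$, and $z,z'>0$ there. Thus $\varepsilon z''(x+t)\ge ct$, and $z(x+t_0)\ge ct_0^3/(6\varepsilon)$. This contradicts (a).

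(c) Since $S\le(1+\eta)e^{x+p_+}-1$, we can choose $x_\flat$ with $S\le-1/2$ on $(-\infty,x_\flat+1]$. Suppose that $z\ge0$ somewhere in $(-\infty,x_\flat]$. As $V(-\infty)=\infty$, this half-line contains a zero of $z$ at which $z'\ge0$. Arguing as in (b), we get $z(x_\flat+1)\ge1/(4\varepsilon)$, a contradiction.

By (3.2) and the mean value theorem, $z\ge1$ at some point of a fixed compact subset of $(x^\sharp+1,\infty)$. The upper bound on $z'$ keeps $z$ positive on an interval of fixed length to the left of that point. ∎

**Proof of Lemma 3.7.** Write $\langle f\rangle=\int_If\rho\,dx$. Near both ends of $I$, the density $\rho$ is exponentially small in $1/\varepsilon$. By Lemma 3.6(a), so are all boundary terms in the integrations by parts below. In addition to (3.5), we use
$$
(\varepsilon\rho\omega)'=-\beta p\rho,\qquad(\varepsilon\rho z)'=\rho R,\tag{A.5}
$$
and their consequence
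$$
\big[\rho(\omega R+\beta pz)\big]'=\rho\big[\omega(\lambda z-S)+\beta sz\big].\tag{A.6}
$$

Multiply the first identity in (A.5) by $fp$, where $f\in C^1(I)$, and integrate:
$$
\langle f(\eta-\omega)\omega\rangle+\langle f'p\omega\rangle=\frac\beta\varepsilon\langle fp^2\rangle+o(1).\tag{A.7}
$$
Taking $f=1$ gives $\langle\omega^2\rangle\le K$ and $\langle p^2\rangle\le K\varepsilon$. In particular, $\langle S^2\rangle\le K$.

Multiplying the last equation of (3.5) by $z$ gives
$$
\varepsilon\langle z'^2\rangle=\langle z(S-\lambda z)\rangle+o(1)\le K .
$$
Hence $\langle(\varepsilon z')^2\rangle\to0$. The second identity in (A.5) gives $\langle R\rangle\to0$, so $\langle\phi(z)\rangle=\langle\varepsilon z'-R\rangle\to0$. Since $z$ is bounded, it follows that $\langle z^2\rangle\to0$ and $\langle R^2\rangle\to0$.

Let $w(x)=1+\eta-e^{-x}$, so that $S=v\,[w(x+p)-\omega]$. Multiplying the last equation of (3.5) by $w$ gives
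$$
\langle wS\rangle=\lambda\langle wz\rangle+\langle w'\varepsilon z'\rangle+o(1)\to0 .
$$
Integrating (A.6) gives $\langle\omega S\rangle\to0$. Therefore
$$
\langle S^2/v\rangle=\big\langle[w(x+p)-w(x)]S\big\rangle+\langle wS\rangle-\langle\omega S\rangle\to0 .
$$
This proves the first assertion, and it also gives $\langle(\omega-w)^2\rangle\to0$.

Let $\nu$ be a weak limit of $\rho\,dx$. It gives no mass to a neighbourhood of the ends of $I$. By (A.7), $\int f(\eta-w)w\,d\nu\ge0$ for every nonnegative $f\in C^1(I)$. Hence $0\le w\le\eta$ on the support of $\nu$, which means that $v_c\le e^x\le1$. ∎
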